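# Stable Equilibria of Optimal Transport-based Coverage Control on Separated Gaussian Mixtures: How a Slow Dual Update Selects the Global Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coverage controllers can leave a robot swarm wrongly distributed among the modes of a target density. Optimal transport-based coverage control (OTCC) has been observed to escape such configurations. We prove that it does not rest stably at them when the target is a separated Gaussian mixture and the dual gain is not too large. For $n$ robots and $n$ equally weighted spherical components in $\mathbb R^d$, the only stable equilibrium is the global minimizer of the transport cost, up to relabeling. The required separation, in standard deviations, is of order $d/\sqrt{\log d}$ plus the square root of the logarithm of $n$ times the aspect ratio of the centers. The dependence on $d$ is optimal. The result holds even when the transport cost has spurious strict local minima, which a large dual gain makes stable. In the plane we allow arbitrary covariances and any number of modes, each entitled to an integer number $w_j\ge2$ of robots. At separation of order $\sqrt{\log\max_j w_j}$, every stable equilibrium gives each mode exactly $w_j$ robots. These results classify equilibria. We do not prove that trajectories converge.

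## I. INTRODUCTION

In coverage control, a team of mobile robots spreads out according to a given density. The standard method is the Voronoi tessellation-based coverage control (VTCC) of Cortés et al. [1], a descent method for the $k$-means cost. When the density has several modes, descent can stop with too many robots on one mode and too few on another. Three separated components already produce such local minima. This was shown for the Gaussian likelihood by Jin et al. [2], and for the $k$-means cost with bounded components by Qian et al. [3], who also describe the structure of the local minima for Gaussian mixtures.

Inoue, Ito and Yoshida [4] proposed the *optimal transport-based coverage control (OTCC)*. Each robot carries a dual weight, which is updated while the robots move. They gave a sufficient condition for local stability. In a simulation with two Gaussian modes, they found that the OTCC divides the robots almost evenly while the VTCC does not. They attributed this to the equal-mass condition that OTCC equilibria must satisfy.

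The equal-mass condition has been studied through the transport cost itself. Mérigot et al. [5] bound this cost after a Lloyd step from well-spread points, and Portales et al. [6] prove convergence to critical points for subanalytic densities. For Gaussian mixtures, Mena et al. [7] and Mena [8] show that an entropic transport loss avoids certain bad optima of the likelihood, including "many-fit-one" configurations. None of these results identifies all stable states with the global optimum for an arbitrary number of modes.

In this study we obtain such an identification, and the equal-mass condition alone does not explain it. The finite speed of the dual update is essential. It is known that descent–ascent at a finite gain ratio can be unstable at local min–max points [9,10], and this is usually treated as a defect. For separated mixtures, we show that it destabilizes all the wrong equilibria and keeps the right one. The contributions are as follows.

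- For equally weighted spherical mixtures with one robot per mode, the global optimum is the only stable equilibrium, under a separation that is logarithmic in $n$ and an upper bound on the gain ratio (Theorem 1).
- For planar mixtures in which each mode is entitled to at least two robots, we bound the shortage of robots at every mode, independently of the number of modes (Theorem 2). Under a separation condition and a gain bound, this gives exact allocation for integer shares.
- Examples show that the gain bound in Theorem 1 cannot be removed, that its dependence on the dimension is optimal, and that the planar gain bound has the optimal order (Section V).

*Notation:* $B(y,t)$ is an open ball and $B_t=B(0,t)$. The standard Gaussian measure and its density are both written $\gamma$, and $\Phi$ is the normal distribution function. We set $I=\Phi'\circ\Phi^{-1}$ and $\omega(t)=t\sqrt{\log(e/t)}$, with $\omega(0)=0$. The function $\omega$ is increasing and concave on $[0,1]$. The letters $c,C$ denote positive absolute constants that may change from line to line.

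## II. REVIEW OF THE CONTROL METHOD

Consider $n\ge2$ robots with positions $x_i\in\mathbb R^d$, $d\ge2$, and weights $\phi_i\in\mathbb R$. The target density is

$$\rho=\frac1n\sum_{j=1}^m w_j\gamma_j,\qquad \gamma_j=\mathcal N(\theta_j,\Sigma_j),\qquad 0\prec\Sigma_j\preceq\sigma^2I_d,\qquad \sum_jw_j=n. \tag{1}$$

Thus $w_j>0$ is the share of mode $j$, measured in robots. Let $\Delta$ and $D$ be the smallest and largest distances between two centers. Define

$$f_i(y)=\tfrac12\|y-x_i\|^2-\phi_i,\qquad V_i=\{y: f_i(y)\le f_l(y)\ \ \forall l\}.$$

Let $a_i$ and $b_i$ be the mass and the centroid of the Laguerre region $V_i$ under $\rho$.

**Definition 1** (OTCC [4])**.** For gains $k,k'>0$, the controlled system is

$$\dot x_i=k(b_i-x_i),\qquad \dot\phi_i=k'\left(\tfrac1n-a_i\right). \tag{2}$$

Its state space $\mathcal X$ consists of the states with distinct positions, all $a_i>0$, and $\sum_i\phi_i=0$. The *normalized gain ratio* is $\kappa=k'/(nk)$.

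The ratio $\kappa$ has the dimension of a squared length. For fixed gains, it tends to zero as the swarm grows. In all proofs we rescale time and space so that $k=\sigma=1$.

The system is a descent–ascent flow for

$$F(x,\phi)=\frac1n\sum_i\phi_i+\int\min_if_i\,\rho\,dy .$$

The VTCC cost is $J(x)=F(x,0)$. By Kantorovich duality, $W(x)=\max_\phi F(x,\phi)$ is the cost of optimally transporting $\rho$ to $\frac1n\sum_i\delta_{x_i}$, for the cost function $\frac12\|x-y\|^2$. It is continuous and satisfies $W\ge J$. For distinct positions, the maximizing weights are those with all $a_i=1/n$ [4,5].

**Definition 2.** An equilibrium of (2) is *strongly unstable* if its Jacobian has a real eigenvalue larger than $k$.

The vector field is $C^1$, as explained in Section III. A strongly unstable equilibrium is therefore not Lyapunov stable. Moreover, the initial states that converge to some strongly unstable equilibrium form a Lebesgue null set. This is the usual consequence of the center-stable manifold theorem [11, Theorem III.7]. Each such equilibrium has a neighborhood in which all trapped forward orbits lie on a $C^1$ submanifold of positive codimension, and countably many such neighborhoods suffice.

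We use the following standard facts [12].

**Proposition 1** (Gaussian inequalities)**.**

(a) *Isoperimetry.* For Borel sets $A$, we have $\gamma(A+B_t)\ge\Phi(\Phi^{-1}(\gamma(A))+t)$. Hence a polyhedron satisfies $\int_{\partial A}\gamma\,dS\ge I(\gamma(A))$. The function $I$ is concave and symmetric about $1/2$, and $c\,\omega\le I\le C\omega$ on $[0,1/2]$.

(b) *Ehrhard's inequality.* For convex sets $A,A'$ and $s\in[0,1]$,
$$\Phi^{-1}\big(\gamma((1-s)A+sA')\big)\ge(1-s)\Phi^{-1}(\gamma(A))+s\,\Phi^{-1}(\gamma(A')).$$

(c) *Tails.* If $t\ge C\sqrt d$, then $\gamma(B_t^c)\le e^{-t^2/8}$, and every hyperplane $H$ satisfies
$$\int_{H\setminus B_t}(1+\|y\|^2)\gamma\,dS\le e^{-t^2/8}.$$

The last bound follows from $(1+\|y\|^2)e^{-\|y\|^2/2}\le Ce^{-t^2/6}e^{-\|y\|^2/4}$ for $\|y\|\ge t$.

## III. GAIN-DEPENDENT STABILITY TESTS

Write $\Gamma_{il}=V_i\cap V_l$. To a perturbation $z=(v,\eta)$ of $(x,\phi)$ we associate the affine functions $\ell_i(y)=v_i\cdot(y-x_i)+\eta_i$ and the form

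$$Q(z)=\sum_{i<l}\int_{\Gamma_{il}}\frac{(\ell_i-\ell_l)^2}{\|x_i-x_l\|}\,n\rho\,dS. \tag{3}$$

We also write $Q(v,\eta)$ for $Q(z)$, and $Q[z,z']$ for the associated bilinear form.

We recall the derivatives of $F$ (see [4,13,14]). On $\mathcal X$, the hyperplanes $\{f_i=f_l\}$, $l\ne i$, are distinct for each $i$. Otherwise one of three functions $f_i,f_l,f_{l'}$ would be a strict convex combination of the other two, and its region would have no interior. The facet $\Gamma_{il}$ moves out of $V_i$ at speed $(\ell_i-\ell_l)/\|x_i-x_l\|$. By the transport theorem and dominated convergence, $a_i$ and $b_i$ are $C^1$, and the Hessian of $nF$ is $\sum_ina_i\|v_i\|^2-Q(z)$.

Since $\rho>0$, the form $Q(0,\eta)$ vanishes only for constant $\eta$. Hence the equal-mass weights $\phi(x)$ with zero sum are unique and $C^1$. At these weights,

$$n\nabla_{x_i}W=x_i-b_i,\qquad n\nabla^2W(v,v)=\|v\|^2-\min_\eta Q(v,\eta). \tag{4}$$

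The equilibria of (2) are thus the critical points of $W$ with distinct positions. At an equilibrium, the same differentiation shows that $z$ is an eigenvector with eigenvalue $\lambda$ exactly when

$$Q[z,z']=(1+\lambda)\,v\cdot v'-\frac\lambda\kappa\,\eta\cdot\eta'\qquad\text{for all }z'=(v',\eta'). \tag{5}$$

Our necessary condition concerns one robot at a time. Let $\beta_i$ be the measure on $\partial V_i$ that equals $dS/\|x_i-x_l\|$ on $\Gamma_{il}$. For a ball or ellipsoid $K$, the integral $\int_K\gamma_j\,d\beta_i$ is the derivative of $\gamma_j(K\cap V_i)$ with respect to $\phi_i$.

**Proposition 2.** At an equilibrium that is not strongly unstable, every robot $i$ and every unit vector $e$ satisfy

$$\int\big(|e\cdot(y-x_i)|-2\sqrt\kappa\big)_+^2\,n\rho\,d\beta_i\le2, \tag{6}$$

$$\int_{\|y-x_i\|\ge4\sqrt{\kappa d}}\|y-x_i\|^2\,n\rho\,d\beta_i\le8d. \tag{7}$$

*Proof.* For $\lambda>0$, let $s(\lambda)$ be the largest eigenvalue of the quadratic form
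$$v\mapsto\min_\eta\{Q(v,\eta)+\lambda\|\eta\|^2/\kappa\}.$$
The function $s$ is continuous, and taking $\eta=0$ shows that it is bounded. If $s(1)>2$, then $s(\lambda)=1+\lambda$ for some $\lambda>1$. A top eigenvector $v$ and its minimizer $\eta$ then satisfy (5). Testing with $v'=0$ and constant $\eta'$ gives $\sum_i\eta_i=0$, so the equilibrium is strongly unstable. Therefore $s(1)\le2$.

Take $v_i=e$ and $v_l=0$ for $l\ne i$. There is an $\eta$ with $Q(v,\eta)\le2$ and $\|\eta\|^2\le2\kappa$. Thus $|\eta_i-\eta_l|\le2\sqrt\kappa$, and keeping only the facets of $V_i$ in (3) gives (6). To obtain (7), sum (6) over an orthonormal basis and use $(t-2\sqrt\kappa)_+^2\ge t^2/2-4\kappa$. ∎

**Proposition 3.** Suppose that, at an equilibrium, a linear map $G$ satisfies $Q(v,Gv)\le\frac12\|v\|^2$ for all $v$. Then $x$ is a strict local minimizer of $W$. The equilibrium is exponentially stable whenever $\kappa\ge4\|G\|^2$.

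*Proof.* The first claim follows from (4). For the second, suppose that (5) has a nonzero solution with $\operatorname{Re}\lambda\ge0$ and $\sum_i\eta_i=0$.

If $\lambda$ is real, take $z$ real. By (5), $\eta$ minimizes $Q(v,\cdot)+\lambda\|\cdot\|^2/\kappa$, and the minimum is $(1+\lambda)\|v\|^2$. Comparison with $Gv$ bounds this by $(\frac12+\frac\lambda4)\|v\|^2$. Hence $v=0$ and $Q(0,\eta)=0$, which forces $\eta=0$.

If $\lambda$ is not real, the choice $z'=\bar z$ gives $\|\eta\|^2=\kappa\|v\|^2$ and $Q[z,\bar z]=\|v\|^2$. The choice $z'=(\bar v,G\bar v)$ and the Cauchy–Schwarz inequality then give
$$|1+\lambda|\le\frac1{\sqrt2}+\frac{|\lambda|}2<\sqrt{1+|\lambda|^2}.$$
This is impossible when $\operatorname{Re}\lambda\ge0$. ∎

**Remark 1.** The choice $G=0$ is a quantitative form of the stability condition in [4]. In (4), the weights may compensate a displacement of the robots at no cost. Proposition 2 shows that, at a finite gain, the compensation of a unit displacement is limited to order $\sqrt\kappa$. A robot that straddles two modes at distance $\Delta$ needs a compensation of order $\Delta$.

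## IV. STABILITY ANALYSIS

We first consider one robot per mode in any dimension.

**Theorem 1.** There are absolute constants $C_0,c_0>0$ with the following property. In (1), let $m=n$, $w_j=1$ and $\Sigma_j=\sigma^2I_d$, and suppose that

$$\Delta\ge C_0\,\sigma\max\left\{\frac d{\sqrt{\log d}},\ \sqrt{\log\frac{nD}\Delta}\right\}. \tag{8}$$

(i) The function $W$ has a unique global minimizer $x^*$, up to relabeling. With $\delta=e^{-\Delta^2/(200\sigma^2)}$ and a suitable labeling,
$$\|x_j^*-\theta_j\|\le\sigma\delta,\qquad J(x^*)\le\inf J+\sigma^2\delta.$$
The equilibrium $(x^*,\phi(x^*))$ is exponentially stable for all $k,k'>0$.

(ii) If $\kappa\le c_0\Delta^2/d$, every equilibrium other than this one and its relabelings is strongly unstable. In particular, for almost every initial state, a trajectory that converges in $\mathcal X$ converges to the global optimum.

The proof uses three propositions, all under the assumptions of Theorem 1. We call a quantity *negligible* if it is at most $e^{-c\Delta^2}$ once $C_0$ is large. Condition (8) gives $\Delta\ge C_0\sqrt d$. It also ensures that multiplication by fixed powers of $n$, $d$ and $D$ preserves negligibility.

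At equal-mass weights, the matrix $p_{ij}=\gamma_j(V_i)$ is doubly stochastic. We define the convex set

$$\mathcal U=\{x:\|x_j-\theta_j\|<\Delta/100\ \ \forall j\}.$$

**Proposition 4.** If $\kappa\le c_0\Delta^2/d$, every equilibrium that is not strongly unstable has $x\in\mathcal U$ after relabeling.

*Proof.* Put $r=\Delta/1000$ and $K_j=B(\theta_j,r)$. The number $\epsilon_0=\gamma_j(K_j^c)$ is negligible, and so is $\epsilon=(n+1)\epsilon_0$. Choose $c_0$ so that $4\sqrt{\kappa d}\le r$. Splitting each Gaussian at $K_j$ in the identity $x_i=b_i$ gives

$$\Big\|\sum_jp_{ij}(\theta_j-x_i)\Big\|\le r+n\sqrt{d\epsilon_0}\le2r. \tag{9}$$

In particular, $\|x_i-\theta_j\|\le2D$ for all $i,j$.

Call robot $i$ *settled* if some mode $j=j(i)$ satisfies $\|x_i-\theta_j\|<10r$ and $p_{ij}>1/2$. Distinct settled robots have distinct modes, so it suffices to show that all robots are settled. Suppose otherwise, and let $i$ be an unsettled robot with the largest weight.

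*Step 1: robots of much larger weight do not compete with $i$.* Let
$$S=\{s:\phi_s\ge\phi_i+\Delta^2/100\},\qquad V_S=\bigcup_{s\in S}V_s.$$
Every $s\in S$ is settled, and $f_s<\Delta^2/100-\phi_s$ on $K_{j(s)}$. Let $l\notin S$.

- If $l$ is unsettled, then $f_l\ge-\phi_i\ge\Delta^2/100-\phi_s$ everywhere.
- If $l$ is settled, then $\phi_l<\phi_s$ and $x_l$ is near a different center, so $f_l>\Delta^2/4-\phi_s$ on $K_{j(s)}$.

Hence $K_{j(s)}$ meets no region $V_l$ with $l\notin S$. Since $\sum_j\gamma_j(V_S)=|S|$, it follows that

$$p_{ij}\le\epsilon_0\ \text{ for }j\in j(S),\qquad\gamma_j(V_S)\le n\epsilon_0\ \text{ for }j\notin j(S). \tag{10}$$

*Step 2: a lower bound on the boundary measure.* Write $R_j=\|x_i-\theta_j\|$ and $q_j=\min\{p_{ij},1-p_{ij}\}$. Call mode $j$ *far* if $R_j\ge10r$, and *significant* if in addition $q_j\ge\epsilon^{1/3}$. We claim that every significant mode satisfies

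$$\int_{K_j}\gamma_j\,d\beta_i\ge c\,\frac{\omega(q_j)}{R_j}. \tag{11}$$

The function $g=\max_{l\ne i}(f_i-f_l)$ is convex, and $V_i=\{g\le0\}$. Put $P(t)=\gamma_j(K_j\cap\{g\le t\})$. The left side of (11) is $P'(0)$, and $\Phi^{-1}\circ P$ is concave on $[0,\infty)$ by Proposition 1(b).

Let $y\in K_j\cap V_l$ with $l\notin S\cup\{i\}$. The inequality $f_l(y)\le f_i(y)$ gives
$$\|y-x_l\|^2\le(R_j+r)^2+\Delta^2/50.$$
Since $\Delta\le100R_j$, this implies $\|x_l-x_i\|\le16R_j$. If $y$ is within distance $1$ of $V_i$, we therefore have $g(y)=(f_i-f_l)(y)\le16R_j$.

By (10), $j\notin j(S)$. With $\zeta=\Phi^{-1}(p_{ij})$, Proposition 1(a) and (10) yield
$$P(16R_j)\ge\Phi(\zeta+1)-\epsilon\ge\Phi(\zeta+\tfrac12).$$
The last step uses $\Phi(\zeta+1)-\Phi(\zeta+\frac12)\ge ce^{-\zeta^2}\ge cq_j^2\ge\epsilon$.

Since $P(0)\le\Phi(\zeta)$, concavity gives $P'(0)\ge I(P(0))/(32R_j)$. Finally, $|P(0)-p_{ij}|\le\epsilon_0\le q_j/2$, so $I(P(0))\ge c\,\omega(q_j)$. This proves (11).

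*Step 3: robot $i$ is settled.* For a significant mode $j$, apply (6) with $e=(\theta_j-x_i)/R_j$. Together with (11), this gives $R_jq_j\le C$, and hence $q_j\le C/\Delta\le d^{-1/2}$. Next, (7) and (11) give $\sum R_j\omega(q_j)\le Cd$, where the sum runs over significant modes. The remaining far modes contribute at most $2nD\epsilon^{1/3}$ to $\sum R_jq_j$. By (8),

$$\sum_{j\ \mathrm{far}}R_jq_j\le\frac{Cd}{\sqrt{\log d}}+2nD\epsilon^{1/3}\le r. \tag{12}$$

At most one mode is not far. Suppose that a far mode $j_0$ has $p_{ij_0}>1/2$. The other far modes then have $p_{ij}=q_j$, and a mode that is not far has $p_{ij}R_j\le q_{j_0}R_{j_0}$. By (9) and (12), $p_{ij_0}R_{j_0}\le3r$. Thus $R_{j_0}\le6r$, a contradiction.

Every far mode therefore has $p_{ij}=q_j$, and (12) bounds their total mass by $1/10$. The remaining mass belongs to a single mode within distance $10r$. Hence $i$ is settled, contrary to its choice. ∎

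**Proposition 5.** For $x\in\mathcal U$ and $\phi=\phi(x)$, we have $Q(v,0)\le\frac12\|v\|^2$ for all $v$.

*Proof.* Let $i\ne j$ and $\phi_i\le\phi_j$. Then $V_i$ lies in the half-space $\{\|y-x_i\|\le\|y-x_j\|\}$, whose distance from $\theta_j$ is at least $0.48\Delta$. Thus $p_{ij}\le\epsilon_1:=e^{-\Delta^2/9}$.

Fix $j$ and let $S=\{s:\phi_s>\phi_j\}$. Double stochasticity gives
$$\sum_{s\in S}p_{sj}\le\sum_{s\in S,\,l\notin S}p_{sl}=\sum_{s\in S,\,l\notin S}p_{ls}\le n^2\epsilon_1.$$
Hence $1-p_{jj}\le2n^2\epsilon_1<\Phi(-\Delta/5)$.

If the convex set $V_j$ missed a point of $B(\theta_j,\Delta/5)$, it would miss a half-space of $\gamma_j$-measure at least $\Phi(-\Delta/5)$. So $V_j$ contains this ball, and no facet meets it. Proposition 1(c) now gives
$$Q(v,0)\le Cn^3D^2e^{-\Delta^2/200}\|v\|^2,$$
and the coefficient is negligible. ∎

**Proposition 6.** We have $\inf J\ge d/2-\delta$. If $W(x)\le d/2$, then $\|x_j-\theta_j\|\le\delta$ for all $j$ after relabeling.

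*Proof.* Let $Y$ be a standard Gaussian vector. For any vectors $u_i$, Jensen's inequality gives
$$\mathbb E\max_i(2Y\cdot u_i-\|u_i\|^2)\le4\log\sum_ie^{-\|u_i\|^2/8}.$$
With $Z_j=\sum_ie^{-\|x_i-\theta_j\|^2/8}$, it follows that

$$J(x)\ge\frac d2-\frac2n\sum_j\log Z_j. \tag{13}$$

Each robot lies in at most one of the balls $B(\theta_j,\Delta/2)$. Hence $\sum_jZ_j\le n+\epsilon_2$, where $\epsilon_2=n^2e^{-\Delta^2/32}$. The inequality $\log Z\le Z-1$ proves the first claim.

If $W(x)\le d/2$, then (13) gives $\sum_j(Z_j-1-\log Z_j)\le\epsilon_2$. Thus $Z_j\ge1-C\sqrt{\epsilon_2}$ for every $j$. Each ball $B(\theta_j,\Delta/2)$ must then contain a robot, and so it contains exactly one. The other robots contribute at most $\epsilon_2$ to $Z_j$. The distance from this robot to $\theta_j$ is therefore at most $C\epsilon_2^{1/4}\le\delta$. ∎

*Proof of Theorem 1.* Sending each component to its center shows that $W(\theta_1,\dots,\theta_n)\le d/2$. By Proposition 6, $W$ attains its minimum. Every minimizer lies in $\mathcal U$ after relabeling and satisfies the bounds in (i).

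By Proposition 5 and (4), $W$ is strongly convex on $\mathcal U$, so it has only one critical point there. Proposition 3 with $G=0$ gives exponential stability for all gains. This proves (i). Part (ii) follows from Proposition 4 and the null-set property stated after Definition 2. ∎

In the plane, a different argument covers many robots per mode and arbitrary covariances.

**Theorem 2.** There is an absolute constant $C_1$ with the following property. Let $d=2$, and consider an equilibrium that is not strongly unstable. For every mode with $w_j\ge2$ and every $R\ge C_1\max\{\sqrt\kappa,\ \sigma\sqrt{\log w_j}\}$,

$$\#\{i:\|x_i-\theta_j\|<R\}\ \ge\ w_j-C_1\frac\sigma R\sqrt{\log\frac{w_jR}\sigma}. \tag{14}$$

Theorem 2 needs no separation. For separated modes it has the following consequence.

**Corollary 1.** Let $d=2$ and $w_j\ge2$ for all $j$. Suppose that $\Delta\ge C\sigma\sqrt{\log\max_jw_j}$ and $\kappa\le c\Delta^2$. At every equilibrium that is not strongly unstable, each disc $B(\theta_j,\Delta/2)$ contains at least $w_j-\frac14$ robots. In particular:

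(i) If all $w_j$ are integers, each disc contains exactly $w_j$ robots.

(ii) If $\sum_j\lceil w_j-\frac14\rceil>n$, every equilibrium is strongly unstable. This includes two equally weighted modes with an odd number $n\ge5$ of robots.

*Proof.* Take $R=\Delta/2$ in (14). The discs are disjoint, and $\sum_jw_j=n$. ∎

We prove Theorem 2 with the following planar inequality. Write $\operatorname{Per}(V)=\int_{\partial V}\gamma\,dS$.

**Proposition 7.** Let $V\subset\mathbb R^2$ be a closed convex polygon, possibly unbounded, with $0<\gamma(V)\le1/2$. Then
$$\gamma(V)\max_V\gamma\le C\operatorname{Per}(V)^2.$$

*Proof.* Among sets of given Gaussian measure, the complement of a centered disc maximizes the integral of $\|y\|$. Hence every Borel set $U\subset\mathbb R^2$ satisfies

$$\int_U\|y\|\gamma\,dy\le C\omega(\gamma(U)). \tag{15}$$

Apply the planar Sobolev inequality $\|u\|_{L^2}\le C|Du|(\mathbb R^2)$ for functions of bounded variation [15] to $u=\gamma\mathbf 1_V$. By (15) and Proposition 1(a),
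$$\Big(\int_V\gamma^2\Big)^{1/2}\le C\Big(\operatorname{Per}(V)+\int_V\|y\|\gamma\Big)\le C\operatorname{Per}(V).$$
Let $y_0$ maximize $\gamma$ on $V$. Convexity of $V$ and log-concavity of $\gamma$ give
$$\int_V\gamma^2\ge\frac14\int_V\gamma\Big(\frac{y+y_0}2\Big)^2dy\ge\frac14\gamma(y_0)\gamma(V).\qquad∎$$

*Proof of Theorem 2.* Translate so that $\theta_j=0$, and put $w=w_j$. Apply $\Sigma_j^{-1/2}$ to the regions, keeping their names, so that $\gamma_j$ becomes $\gamma$. The function $f_i-f_l$ now has gradient $\xi_l-\xi_i$, where $\xi_i=\Sigma_j^{1/2}x_i$ and $\|\xi_i\|\le\|x_i\|$. The outer normal of $V_i$ on $\Gamma_{il}$ is $\nu_{il}=(\xi_l-\xi_i)/\|\xi_l-\xi_i\|$.

Put $A_i=\gamma(V_i)$. The equal-mass condition gives $A_i\le1/w\le1/2$. Define
$$M(R)=\sum_{\|x_i\|\ge R}A_i,\qquad r=r(R)=10\sqrt{\log(wR)}.$$
The left side of (14) is at least $w(1-M(R))$, so it suffices to prove $M(R)\le Cr/(wR)$.

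For large $C_1$ we have $10\le r\le R/2$ and $R/2\ge4\sqrt{2\kappa}$. The disc $B_r$ corresponds to an ellipse contained in the original disc $B_r$. Inequality (7) therefore gives

$$\sum_l\int_{\Gamma_{il}\cap B_r}\frac{\gamma\,dS}{\|\xi_i-\xi_l\|}\le\frac{64}{wR^2}\qquad\text{whenever }\|x_i\|\ge R. \tag{16}$$

Here we used that the left side is the derivative of $\gamma(V_i\cap B_r)$ in $\phi_i$, which is unaffected by the change of variables.

Fix an absolute constant $K\ge2$, to be chosen below. The regions with $\|x_i\|\ge KR$ contribute $M(KR)$ to $M(R)$. The regions that miss $B_{r/2}$ contribute at most $e^{-r^2/8}\le1/(wR)$.

For each remaining region, at least half of $\operatorname{Per}(V_i)$ comes from $B_r$. Indeed, $\partial V_i$ meets $B_{r/2}$ because $A_i\le1/2$. If $\partial V_i\not\subset B_r$, then $\partial V_i$ contains an arc of length $1$ in $B_{r/2+1}$. This arc contributes at least $(2\pi)^{-1}e^{-(r/2+1)^2/2}$. The boundary of a convex set has length at most $2\pi t$ in $B_t$, so the part outside $B_r$ contributes at most $\sum_{s\ge0}(r+s+1)e^{-(r+s)^2/2}$, which is smaller.

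Call an edge $\Gamma_{il}$ of a remaining region *outer* if $\|\xi_l\|\ge2KR$, and *inner* otherwise. At least a quarter of $\operatorname{Per}(V_i)$ comes either from outer edges, or from the parts of inner edges in $B_r$. Let $M_{\rm out}$ and $M_{\rm in}$ be the total masses of the regions of these two kinds.

*Regions of the first kind.* Let $\chi_i=\xi_i/\|\xi_i\|$ if $\|\xi_i\|\ge KR$, and let $\chi_i=0$ otherwise. These vectors are subgradients of the convex function $(\|\xi\|-KR)_+$. Thus $(\chi_l-\chi_i)\cdot\nu_{il}\ge0$ on every edge, and this quantity is at least $1/3$ on outer edges. The divergence theorem and (15) give
$$\sum_{i<l}\int_{\Gamma_{il}}(\chi_l-\chi_i)\cdot\nu_{il}\,\gamma\,dS=\sum_i\int_{V_i}\chi_i\cdot y\,\gamma\,dy\le C\omega(M(KR)).$$
The left side is at least $\frac1{12}\sum\operatorname{Per}(V_i)$, summed over regions of the first kind. Isoperimetry and the subadditivity of $\omega$ yield $\omega(M_{\rm out})\le C\omega(M(KR))$.

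For $s\ge1$ and $st\le1$, we have $\omega(st)\ge s\,\omega(t)/\sqrt{1+\log s}$. Hence
$$M_{\rm out}\le C_2M(KR),$$
where the absolute constant $C_2$ does not depend on $K$.

*Regions of the second kind.* Put
$$T_i=\sum_{\Gamma_{il}\ \rm inner}\|\xi_i-\xi_l\|\operatorname{length}(\Gamma_{il}\cap B_r).$$
The Cauchy–Schwarz inequality and (16) give
$$\operatorname{Per}(V_i)^2\le\frac C{wR^2}\,T_i\max_{V_i}\gamma.$$
By Proposition 7, $A_i\le CT_i/(wR^2)$.

Now let $\chi_i$ be the projection of $\xi_i$ onto the closed disc of radius $2KR$. Again $(\chi_l-\chi_i)\cdot\nu_{il}\ge0$ on every edge. On inner edges it equals $\|\xi_l-\xi_i\|$. The divergence theorem on the sets $V_i\cap B_r$ gives
$$\sum_{i<l}(\chi_l-\chi_i)\cdot\nu_{il}\operatorname{length}(\Gamma_{il}\cap B_r)\le2\pi r\cdot2KR.$$
Thus $\sum_iT_i\le8\pi rKR$, and $M_{\rm in}\le CKr/(wR)$.

Combining these bounds, we obtain

$$M(R)\le\frac{CK\,r(R)}{wR}+(1+C_2)M(KR). \tag{17}$$

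Choose $K=4(1+C_2)$. For large $C_1$ we have $r(KR)\le2r(R)$. Also, $M(K^sR)=0$ for large $s$, because there are finitely many robots. Iterating (17) produces a geometric series with ratio $1/2$, and so $M(R)\le Cr/(wR)$. ∎

## V. EXAMPLES

Throughout this section $\sigma=1$. The first example shows that Corollary 1(i) is not vacuous and that the gain bound in Corollary 1 has the optimal order.

**Proposition 8.** Consider two equally weighted planar modes with centers $(\pm\Delta/2,0)$ and covariance $\operatorname{diag}(1,1/36)$, where $\Delta\ge C$.

(a) For $n=4$, an exponentially stable equilibrium exists whenever $\kappa\ge C$.

(b) For $n=5$, no stable equilibrium exists when $\kappa\le c\Delta^2$, but an exponentially stable one exists when $\kappa\ge C\Delta^2$.

*Proof.* Cut the plane into $n$ vertical strips of equal mass and put the robots at their centroids. Suitable weights make these strips the Laguerre regions, so this is an equilibrium. The horizontal marginal of $n\rho$ is at most $2$. Consecutive robots are therefore at least $1/2$ apart, and each edge has total weight at most $4$ in (3).

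For $n=5$, choose $\eta=Gv$ with $\eta_1=0$ so that all four differences $\ell_i-\ell_{i+1}$ vanish where the corresponding edges cross the horizontal axis. Then $\|G\|\le C\Delta$. Only the vertical components of $v$ remain in (3), and $Q(v,Gv)\le\frac{16}{36}\|v\|^2$.

For $n=4$, take $\eta_2=\eta_3=0$ and cancel only the two outer differences. Then $\|G\|\le C$, and the middle edge adds at most $C\Delta^2e^{-\Delta^2/8}\|v\|^2$.

Proposition 3 proves both stability claims, and Corollary 1(ii) proves the nonexistence claim. ∎

The second example concerns the hypotheses of Theorem 1.

**Proposition 9.** There are equally weighted spherical mixtures with $m=n$ for which $W$ has a strict local minimizer that leaves one center at distance at least $\Delta/2$ from every robot. They exist in the following two regimes.

(A) Here $d=3$, $\Delta$ is arbitrarily large, and $n,D\le\Delta^C$. The equilibrium is exponentially stable for $\kappa\ge\Delta^C$.

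(B) Here $d$ is any sufficiently large integer, $n=10d+1$, $D\le C\Delta$, and $\Delta\ge cd/\sqrt{\log d}$. The equilibrium is exponentially stable for all gains.

*Proof.* We build $N$ chains of modes. Along each chain, every robot takes a fraction of about $1/N$ from the next mode. One extra robot starts all the chains, and one uncovered mode ends them.

*Construction.* Let $e_1,\dots,e_N\in\mathbb R^{d-1}$ be unit vectors with zero sum. Put $h=100r$ and $\tau=\sqrt{\log N}/N$, and choose the parameters as follows.

- In case (A), $r$ is a large integer, $N=r^2$, $R=r^3/2$ and $L=r^6$. The vectors $e_\mu$ form a regular polygon.
- In case (B), $N=d$, $r=c_1/\tau$ for a small absolute constant $c_1$, $R=h$ and $L=10$. The vectors $e_\mu$ form a regular simplex.

In both cases $R\ge h$, $L\ge10R/h$ and $R/N\le r/2$.

Define planar points by $t_0=0$ and $t_{l+1}=t_l+u_l$, where
$$u_0=(R,0),\quad u_1=(h,h),\quad u_2=\dots=u_{L-2}=(0,h),\quad u_{L-1}=(-h,h),\quad u_L=(-R,0).$$
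For $t=(t^1,t^2)$, write $t^{(\mu)}=(t^1e_\mu,t^2)\in\mathbb R^d$. The centers are the points $t_l^{(\mu)}$ for $1\le l\le L$ and $1\le\mu\le N$, together with the point $t_{L+1}$ on the vertical axis. Thus $n=NL+1$. We have $2r\le\Delta\le\pi r$ in case (A), and $\Delta=h$ in case (B).

For $l'\ge l+2$, we claim that

$$(\|t_{l'}-t_l\|-2r)^2>\sum_{s=l}^{l'-1}(\|u_s\|+2r)^2. \tag{18}$$

Put $U=\sum_{s=l}^{l'-1}\|u_s\|$. Consecutive steps satisfy $u_s\cdot u_{s+1}\ge\frac h3(\|u_s\|+\|u_{s+1}\|)$. The only negative products are $u_0\cdot u_{L-1}$, $u_0\cdot u_L$ and $u_1\cdot u_L$, and their sum is at least $-3R^2$. If any of them occurs, all vertical steps occur, and the nonconsecutive vertical pairs contribute $\binom{L-4}2h^2\ge15R^2$. Hence
$$\|t_{l'}-t_l\|^2-\sum_s\|u_s\|^2\ge\tfrac23hU.$$
The terms involving $r$ in (18) total at most $9rU$, which proves the claim.

*Existence of an equilibrium.* Choose planar points $x_l$ with $\|x_l-t_l\|\le r$ for $0\le l\le L$, with $x_0$ on the axis. Place one robot at $x_0$ and the others at $x_l^{(\mu)}$. Given numbers $\alpha_l\in[\frac1{2N},\frac2N]$ for $1\le l\le L$, choose weights independent of $\mu$ so that, in each chain, $\{f_{l-1}\le f_l\}$ has mass $\alpha_l$ under the Gaussian centered at $t_l$.

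Let $y_l$ be the projection of $t_l$ onto $\{f_{l-1}=f_l\}$. Then $\|y_l-t_l\|\le C\sqrt{\log N}\le r$. Evaluating $f_{l-1}=f_l$ at $y_l$ gives

$$0\le\phi_{l-1}-\phi_l\le\tfrac12(\|u_{l-1}\|+2r)^2. \tag{19}$$

Let $\mathcal C_\mu$ be the wedge in which $e_\mu$ maximizes the inner product with the first $d-1$ coordinates. By symmetry, the regions of chain $\mu$ lie in $\mathcal C_\mu$. The balls $B(t_l^{(\mu)},r)$, $1\le l\le L$, also lie in this wedge.

On $B(t_{l'}^{(\mu)},r)\cap\mathcal C_\mu$, inequalities (18) and (19) give $f_l>f_{l'-1}$ for $l\le l'-2$. For $l>l'$, we have $f_l>f_{l'}$ there, since $x_l$ is farther away and has no larger weight. Thus the ball around $t_l^{(\mu)}$ is shared only by robots $l-1$ and $l$ of its chain. The ball around $t_{L+1}$ is divided along the wedges among the last robots.

Below, $\epsilon$ denotes any error of size at most $r^Ce^{-r^2/8}$. With $\alpha_{L+1}=1/N$, Proposition 1(c) gives
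$$na_0=N\alpha_1+\epsilon,\qquad na_l=1-\alpha_l+\alpha_{l+1}+\epsilon.$$
Consequently,
$$E_l:=\frac{na_0-1}N+\sum_{s=1}^{l-1}(na_s-1)=\alpha_l-\frac1N+\epsilon.$$

By symmetry, $b_0$ lies on the axis and the other centroids lie in the planes of their chains. The first moments of Gaussian half-spaces and wedges give
$$\|b_0\|\le C\sqrt{\log N},\qquad\|b_l-t_l\|\le r/2+o(r).$$
Hence $(x,\alpha)\mapsto(b,\alpha-E)$ is a continuous map of our compact convex parameter set into itself. By Brouwer's theorem it has a fixed point. There $x=b$ and all $E_l$ vanish. Since the total mass is $1$, every region has mass $1/n$. This is an equilibrium, and no robot is within $R-r\ge\Delta/2$ of $t_{L+1}$.

*Stability.* By Proposition 1(c), each Gaussian contributes only $\epsilon\|v\|^2$ to $Q(v,Gv)$ outside its own ball, provided that $\|G\|\le r^C$. The hyperplane $\{f_{l-1}=f_l\}$ has weight $I(\alpha_l)\le C\tau$ under the Gaussian centered at $t_l$. The facet in the corresponding ball therefore contributes at most

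$$\frac{C\tau}h\Big[(\ell_{l-1}(y_l)-\ell_l(y_l))^2+\|v_{l-1}-v_l\|^2\Big]. \tag{20}$$

The second terms in (20) sum to at most $CN\tau\|v\|^2/h=o(1)\|v\|^2$. It remains to bound the first terms and the facets near $t_{L+1}$.

In case (A), put $\eta_0=0$ and $y_{L+1}=t_{L+1}$. In each chain, choose the remaining $\eta_l$ so that $\ell_L(t_{L+1})=0$ and the $L$ differences $\ell_{l-1}(y_l)-\ell_l(y_l)$ are equal. Their sum is
$$X_\mu=v_0\cdot(y_1-x_0)+\sum_{l=1}^Lv_l\cdot(y_{l+1}-y_l).$$
This defines $G$, and $\|G\|\le r^C$. The Cauchy–Schwarz inequality gives $\sum_\mu X_\mu^2\le C(NR^2+Lh^2)\|v\|^2$. The first terms in (20) therefore total at most
$$C\tau\Big(\frac{NR^2}{hL}+h\Big)\|v\|^2=O\Big(\frac{\sqrt{\log r}}r\Big)\|v\|^2.$$
Near $t_{L+1}$, each wedge has two walls, the last robots are at least $r$ apart, and $\ell_L(y)=v_L\cdot(y-t_{L+1})$. These walls contribute $O(1/r)\|v\|^2$.

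In case (B), take $G=0$. For every robot other than robot $0$, we have $|\ell_l|\le Cr\|v_l\|$ on the balls that its region meets. For robot $0$, the identity $\sum_\mu e_\mu e_\mu^\top=\frac N{N-1}I_{d-1}$ and the bounds on $b_0$ and $y_1-t_1$ give
$$\sum_\mu\ell_0(y_1^{(\mu)})^2\le C(r^2+N\log N)\|v_0\|^2\le Cr^2\|v_0\|^2.$$
The first terms in (20) thus total at most $Cr\tau\|v\|^2$.

The outer normal $\nu$ of $\mathcal C_\mu$ satisfies $-e_\mu\cdot\nu\ge1/\sqrt2$. By the divergence theorem,
$$\int_{\partial\mathcal C_\mu}\gamma\,dS\le\sqrt2\int_{\mathcal C_\mu}e_\mu\cdot y\,\gamma\,dy=\frac{\sqrt2}N\,\mathbb E\max_\mu e_\mu\cdot Y\le2\tau.$$
So the facets near $t_{L+1}$ also contribute at most $Cr\tau\|v\|^2=Cc_1\|v\|^2$.

For small $c_1$ and large $N$, both cases give $Q(v,Gv)\le\frac12\|v\|^2$. Proposition 3 completes the proof. ∎

**Remark 2.** The targets in case (A) satisfy (8). Their spurious equilibrium is a nondegenerate local minimum of $W$, so it attracts the gradient flow of $W$ and the OTCC with a large dual gain. By Theorem 1, the same equilibrium is strongly unstable when $\kappa\le c_0\Delta^2/3$. Theorem 1 therefore cannot be deduced from an absence of spurious local minima. Case (B) shows that the term $d/\sqrt{\log d}$ in (8) is optimal up to a constant.

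## VI. CONCLUSION

We analyzed the equilibria of the OTCC for separated Gaussian mixtures under an upper bound on the gain ratio. With one robot for each equally weighted spherical mode, the only stable equilibrium is the global optimum. In the plane, with integer shares of at least two robots, every stable equilibrium has the exact allocation. The examples show that increasing the dual gain, which solves the transport problem more accurately at each instant, can stabilize an uncovered mode.

The results have three limitations. We do not exclude persistent oscillations or trajectories that leave $\mathcal X$, and Corollary 1(ii) shows that convergence can fail for almost every initial state. We do not prove that a stable equilibrium exists for every planar mixture with integer shares. Finally, the constants are not optimized, so the theorems are not claimed for the particular parameters simulated in [4]. The main remaining question is whether almost every trajectory converges under the hypotheses of Theorem 1.
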